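# The Growth of Powell's Safeguarded BFGS Matrices in SQP Methods for Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The filter method of Zhao and Guo for minimax problems updates its matrices $H_k$ by Powell's safeguarded BFGS formula and assumes that they stay bounded. We determine how fast they can grow. For $C^2$ problems in $n\ge2$ variables with bounded iterates and multipliers, $\log\|H_k\|$ is $O(k^2)$ if $n=2$ and $O(\varphi_n^k)$ if $n\ge3$, where $\varphi_n<2$ is the growth rate of the $(n-1)$-step Fibonacci numbers. Both orders are attained by runs of the method that converge quadratically. Since $\varphi_n<2$, SQP with full steps and this update is locally R-quadratically convergent at every weak sharp minimum of a problem with Lipschitz gradients. No constraint qualification and no bound on the matrices is needed. For $\alpha$-Hölder gradients and strongly unique solutions, we find an exponent $\alpha_n<1$ above which the full-step method has local order $1+\alpha$, and below which it need not contract the error uniformly.

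**Keywords:** Minimax Problem, SQP, Damped BFGS Update, Weak Sharp Minimum, Local Convergence

## 1. Introduction

We study the problem

$$\min_{x\in R^n}F(x),\qquad F(x)=\max_{1\le i\le m}f_i(x),\tag{1}$$

with continuously differentiable $f_i$ and $n\ge2$. In the variables $z=(x,t)$ it reads

$$\min\ t\qquad s.t.\quad h_i(z):=f_i(x)-t\le0,\quad i=1,\dots,m.\tag{2}$$

Q. Zhao and N. Guo [1] solve (2) by a nonmonotone filter method. Their trial step $s=(s^x,s^t)$ comes from the subproblem

$$\min\ q_k(s)=s^t+\tfrac12s^TH_ks\qquad s.t.\quad h_i(z_k)+\nabla h_i(z_k)^Ts\le0,\quad \|s\|\le\Delta.\tag{3}$$

They compute the matrix $H_k$, of order $n+1$, by Powell's safeguarded (damped) BFGS formula, and they assume separately that $H_k$ is bounded. We ask what bound the formula itself guarantees, and whether that bound is of any use.

M. J. D. Powell introduced the formula in [2]. He proved R-superlinear convergence under hypotheses that include convergence of the iterates [3], and he observed severe ill-conditioning in experiments [4]. P. T. Boggs and J. W. Tolle [5] discuss the lack of a local convergence proof. For convex functions, the trace and determinant arguments of Powell [6] and of R. H. Byrd and J. Nocedal [7] show that BFGS matrices grow at most linearly. Linear growth is also allowed by the trust-region theory in [8]. These estimates need a bound on $\|y\|^2/s^Ty$, which is not available without convexity. We know of no earlier determination of the worst-case growth in that situation.

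Quadratic convergence of linearization methods at sharp minima goes back to L. Cromme [9]. See J. V. Burke and M. C. Ferris [10] for weak sharp minima, and D. Drusvyatskiy and A. S. Lewis [11] for the proximal version. In those results the quadratic term of the model is absent or bounded.

We use the following notation. Norms are Euclidean, $\preceq$ is the positive semidefinite order, and $T(p)=\sum_{j=1}^{n-1}p^{-j}$. For $n\ge3$, let $\varphi_n\in(1,2)$ be the root of $T(\varphi)=1$. Thus $\varphi_3=1.618\ldots$ is the golden ratio, $\varphi_4=1.839\ldots$, and $\varphi_n\uparrow2$. Put

$$G_2(k)=k^2,\qquad G_n(k)=\varphi_n^k\quad(n\ge3).$$

We show that the worst-case order of $\log\|H_k\|$ is exactly $G_n(k)$ (Theorems 1 and 2). So the matrices can grow doubly exponentially, but in every dimension their order of growth is below the order 2 of Newton's method. This gap gives local convergence at weak sharp minima (Theorem 3). Theorem 4 determines how much smoothness is needed to keep the Newton rate at strongly unique solutions.

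The upper bound extends the trace and determinant argument of [6,7] to all elementary symmetric functions of the eigenvalues. In the examples we prescribe the iterates first and interpolate afterwards, as Y. H. Dai [12] and W. F. Mascarenhas [13] did in their counterexamples for the BFGS method.

Section 2 states the iterations and Section 3 contains the lemmas. The growth law is proved in Section 4 and the local results in Section 5.

## 2. Algorithm

**Definition 1:** [2] Let $H$ be positive definite, $s\ne0$ and $y\in R^{n+1}$. Put $\omega=1$ if $s^Ty\ge\frac15s^THs$, and $\omega=\frac45s^THs/(s^THs-s^Ty)$ otherwise. Powell's update is

$$H_+=H-\frac{Hss^TH}{s^THs}+\frac{rr^T}{s^Tr},\qquad r=\omega y+(1-\omega)Hs.\tag{4}$$

After a step $s_k$ with multiplier $\lambda_{k+1}$, it is applied to $s_k$ and the change in the gradient of the Lagrangian,

$$y_k=(y_k^x,0),\qquad y_k^x=\sum_i\lambda_{k+1,i}\big(\nabla f_i(x_{k+1})-\nabla f_i(x_k)\big).\tag{5}$$

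The local results concern the following iteration.

**Algorithm A (full steps)**

**Step 0:** Choose $z_0$ and a positive definite $H_0$. Set $k:=0$.

**Step 1:** Solve (3) without the bound $\|s\|\le\Delta$. Let $s_k$ be the solution and $\lambda_{k+1}$ any multiplier. If $s_k=0$, stop.

**Step 2:** Set $z_{k+1}=z_k+s_k$, compute $H_{k+1}$ from (4) and (5), increase $k$ and return to Step 1.

The subproblem in Step 1 is feasible and strictly convex. If the algorithm stops, we regard $z_k$ as constant from then on. The $t$-component of the optimality conditions gives

$$\sum_i\lambda_{k+1,i}=1+(H_ks_k)^t.\tag{6}$$

**Definition 2:** [1] The violation of a primal-dual pair is

$$\theta(z,\lambda)=\|h(z)^+\|^2+(\lambda^Th(z))^2,\qquad\theta_k=\theta(z_k,\lambda_k).$$

**Remark.** By the *filter method* we mean the algorithm of [1] with stopping tolerance zero and an empty initial filter. Its parameters include $\beta,\zeta\in(0,1)$ and $\kappa_\Delta,\kappa_\theta,\Delta_{\min}>0$, and each iteration begins with $\Delta\ge\Delta_{\min}$. We need only one property of its tests. The step of Algorithm A is accepted at once, as an h-type iteration, if

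$$\|s_k\|<\Delta_{\min},\quad\theta_k^{1/2}\le\kappa_\Delta\Delta_{\min}^{1+\zeta},\quad\theta_{k+1}\le\beta\min_{j\le k}\theta_j,\quad-q_k(s_k)+\lambda_k^Th(z_k)<\kappa_\theta\theta_k^{1/2}.\tag{7}$$

## 3. Basic Assumptions and Lemmas

The following assumptions are taken from [1], with the bound on $H_k$ left out.

**A1:** The iterates lie in a compact convex set.

**A2:** Each $f_i$ is of class $C^2$.

**A3:** The multipliers are bounded.

Together with (5), they give a constant $\Lambda$ such that $\|y_k\|\le\Lambda\|s_k^x\|$ for all $k$. Below, $C$ denotes a positive constant that is independent of $k$ and may change from line to line.

**Lemma 1:** The matrix (4) is positive definite, and

$$\det H_+\ge\tfrac15\det H,\qquad H_+\preceq5\Big(H+\frac{yy^T}{s^THs}\Big).$$

*Proof.* We have $0<\omega\le1$ and $s^Tr\ge\frac15s^THs>0$. Positive definiteness and the identity $\det H_+=\det H\cdot s^Tr/s^THs$ are standard. By convexity, $rr^T\preceq yy^T+Hss^TH$. Hence

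$$H_+\preceq H+4\,\frac{Hss^TH}{s^THs}+5\,\frac{yy^T}{s^THs},$$

and $Hss^TH/s^THs\preceq H$. ∎

**Lemma 2:** Let $H_k$ be generated by (4) from any pairs with $y_k=(y_k^x,0)$ and $\|y_k\|\le\Lambda_k\|s_k^x\|$. There is a constant $C_0>0$, depending only on $n$ and $H_0$, with the following property. If $Q_k=0$ for $k<0$ and

$$Q_k=\sum_{j=1}^{n-1}Q_{k-j}+2\log(1+\Lambda_k)+C_0(k+1)\qquad(k\ge0),\tag{8}$$

then $\log\|H_{k+1}\|\le Q_k+C_0(k+1)$.

*Proof.* We first eliminate $t$. Let $\tau_k$ be the last diagonal entry of $H_k$. Define the Schur complement $S_k$, of order $n$, by

$$\xi^TS_k\xi=\min_{\eta\in R}\,(\xi,\eta)^TH_k(\xi,\eta).$$

Put $b_k=y_k^x/(s_k^TH_ks_k)^{1/2}$. Since $y_k$ has no $t$-component, Lemma 1 gives $\tau_{k+1}\le5\tau_k$ and

$$S_{k+1}\preceq5(S_k+b_kb_k^T),\qquad\det S_k=\det H_k/\tau_k\ge25^{-k}\det S_0.\tag{9}$$

Let $E_j(P)$ be the $j$-th elementary symmetric function of the eigenvalues of $P\succeq0$, with $E_0=1$. It is monotone in $P$ and satisfies $E_j\le E_1E_{j-1}$. Summing principal minors in an eigenbasis of $P$ shows that

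$$E_j(P+bb^T)\le E_j(P)+\|b\|^2E_{j-1}(P).$$

Put $P_k=I+S_k$. From $s_k^TH_ks_k\ge(s_k^x)^TS_ks_k^x$ we obtain

$$\|b_k\|^2\le\Lambda_k^2\operatorname{tr}S_k^{-1}=\Lambda_k^2\,\frac{E_{n-1}(S_k)}{\det S_k}\le\Lambda_k^2\,\frac{E_{n-1}(P_k)}{\det S_k}.$$

The eigenvalues of $P_k$ are at least 1, so $E_1(P_k)\le E_{n-1}(P_k)$. Therefore

$$\pi_k:=\Big(1+\frac{\Lambda_k^2}{\det S_k}\Big)E_{n-1}(P_k)\ \ge\ E_1(P_k)+\|b_k\|^2.$$

By (9), $P_{k+1}\preceq5(P_k+b_kb_k^T)$, and so

$$E_j(P_{k+1})\le5^j\pi_kE_{j-1}(P_k),\qquad1\le j\le n-1.$$

Apply this repeatedly, starting from $E_{n-1}(P_k)$ and stopping at $E_0$ or at $P_0$. With $\pi_j=1$ for $j<0$, the result is

$$E_{n-1}(P_k)\le C\pi_{k-1}\pi_{k-2}\cdots\pi_{k-n+1}.$$

Together with the determinant bound in (9), this gives $\log\pi_k\le Q_k$ by induction, provided $C_0$ is large.

Finally, Lemma 1 gives $\|H_{k+1}\|\le5(\|H_k\|+\pi_k)$, and $Q_k$ is nondecreasing. Hence

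$$\|H_{k+1}\|\le5^{k+1}\big(\|H_0\|+(k+1)e^{Q_k}\big).$$

This proves the claim for large $C_0$. ∎

The next lemma produces the reverse of recurrence (8). The step follows the lowest eigenvector, and the gradient change follows the second lowest.

**Lemma 3:** Let $H_0=I$, and let numbers $\sigma_k>0$ and $\Lambda_k\ge2^{-k}$ be given. There are orthonormal pairs $u_k,w_k\in R^n$ such that the updates with

$$s_k=(\sigma_ku_k,0),\qquad y_k=(\Lambda_k\sigma_kw_k,0)$$

produce matrices $H_k=\operatorname{diag}(B_k,1)$ with the following properties.

(a) The eigenvalues of $B_k$ are $a_k\le5^{-k}$ and $1\le M_{k-n+1}\le\dots\le M_{k-1}$, where $M_j=1$ for $j<0$. Moreover $B_ku_k=a_ku_k$ and $\det B_k=5^{-k}$.

(b) $M_k\ge3\cdot5^k\Lambda_k^2\,M_{k-1}\cdots M_{k-n+1}$.

(c) $\|u_{k+1}-u_k\|\le5^{-k}/(4\Lambda_k)$. In particular, $u_0^Tu_k\ge\frac12$ for all $k$.

*Proof.* Property (a) holds at $k=0$ for any unit vector $u_0$. Suppose that it holds at $k$. Let $w_k\perp u_k$ be a unit eigenvector of $B_k$ for the eigenvalue $M=M_{k-n+1}$.

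Then $s_k^Ty_k=0$, so $\omega=\frac45$. The update changes $B_k$ only on the plane of $u_k$ and $w_k$, where the new matrix is

$$\begin{pmatrix}a_k/5&4\Lambda_k/5\\4\Lambda_k/5&M+16\Lambda_k^2/(5a_k)\end{pmatrix}.$$

Its determinant is $a_kM/5$. Its larger eigenvalue $M_k$ is at least $M+16\Lambda_k^2/(5a_k)$. Since $1/a_k=5^kM_{k-1}\cdots M_{k-n+1}$, we get (b), and hence $M_k\ge M_{k-1}$. The smaller eigenvalue is $a_{k+1}=a_kM/(5M_k)<a_k/5$. This proves (a) at $k+1$.

Take for $u_{k+1}$ the unit vector in the direction

$$u_k-\frac{a_k/5-a_{k+1}}{4\Lambda_k/5}\,w_k,$$

which is an eigenvector for $a_{k+1}$. Its angle with $u_k$ is at most $a_k/(4\Lambda_k)$. These bounds sum to at most $5/12$, which gives (c). ∎

**Remark.** For $n=3$ and $\Lambda_k=1$, properties (a) and (b) show that the condition number exceeds $10^{23}$ after four updates.

To turn these pairs into SQP steps, let $\nu_1,\dots,\nu_{n+1}$ be the unit vertices of a regular simplex centered at $0\in R^n$. Then

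$$\sum_i\nu_i=0,\qquad\sum_i\nu_i\nu_i^T=\frac{n+1}{n}I,\qquad\max_i\nu_i^Tu\ge\frac{\|u\|}{n}.$$

**Lemma 4:** Take the data of Lemma 3, let $m=n+1$, and let $x_{k+1}=x_k+\sigma_ku_k$. Suppose that near $x_k$ each $f_i$ equals

$$\ell_{ik}(x)=(\delta_k\nu_i+g_k)^T(x-x_{k+1}),$$

where $\delta_k>0$ and the vector $v_k=-(g_k+a_k\sigma_ku_k)/\delta_k$ has norm less than $1/n$. Suppose also that $\nabla f_i(x_{k+1})=\delta_{k+1}\nu_i+g_{k+1}$ and

$$g_{k+1}-g_k+(\delta_{k+1}-\delta_k)v_k=\Lambda_k\sigma_kw_k.\tag{10}$$

Then one iteration of Algorithm A maps $(x_k,0)$ and $\operatorname{diag}(B_k,1)$ to $(x_{k+1},0)$ and $\operatorname{diag}(B_{k+1},1)$. Its multiplier is nonnegative, with $\sum_i\lambda_{k+1,i}=1$ and $\sum_i\lambda_{k+1,i}\nu_i=v_k$.

*Proof.* The numbers $\lambda_i=(1+n\nu_i^Tv_k)/(n+1)$ are positive and satisfy the two identities. At $s=(\sigma_ku_k,0)$ all the linearized constraints are active, and

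$$\nabla q_k(s)+\sum_i\lambda_i\nabla h_i(z_k)=(a_k\sigma_ku_k+\delta_kv_k+g_k,\ 0)=0.$$

So $s$ solves the subproblem. The constraint gradients are linearly independent, so the multiplier is unique. By (5) and (10), $y_k$ is the vector used in Lemma 3. ∎

## 4. The Growth of the Matrices

**Theorem 1:** Let $H_k$ be generated by (4) from any pairs with $y_k=(y_k^x,0)$ and $\|y_k\|\le\Lambda\|s_k^x\|$. There is a constant $C$, depending only on $n$, $\Lambda$ and $H_0$, such that

$$\log\max\{\|H_k\|,\|H_k^{-1}\|\}\le C\,G_n(k),\qquad k\ge1.$$

In particular, this holds for every run of the filter method that satisfies A1–A3.

*Proof.* The inhomogeneous term in (8) is at most $C(k+1)$. If $n=2$, summation gives $Q_k\le C(k+1)^2$. If $n\ge3$, induction and $T(\varphi_n)=1$ give

$$Q_k\le C\varphi_n^k\sum_{j\le k}(j+1)\varphi_n^{-j},$$

and the series converges. Lemma 2 now bounds $\|H_k\|$. For the inverse, use $\|H_k^{-1}\|\le\|H_k\|^n/\det H_k$ and Lemma 1. ∎

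**Remark.** The bound on $H_k$ uses only the first $k$ pairs. Taking $s_k^t=0$ and a block diagonal $H_0$, we see that it also holds for Powell's update in $R^n$, in any algorithm with $\|y_k\|\le\Lambda\|s_k\|$.

We call $x^*$ a *strongly unique* solution if $F(x)\ge F(x^*)+\mu\|x-x^*\|$ near $x^*$ for some $\mu>0$.

**Theorem 2:** Fix $n\ge2$ and the parameters of the filter method. There are a problem with $m=n+1$ and a run of the filter method, starting from $H_0=I$, such that A1–A3 hold, every first trial step is accepted, and

$$\log\|H_k\|\ge c\,G_n(k),\qquad k\ge1,$$

for some $c>0$. The example can be chosen in either of the following ways.

(a) The $f_i$ are of class $C^2$, and the iterates converge Q-quadratically to a strongly unique global solution.

(b) If $\beta>1/4$, the $f_i$ can instead be of class $C^\infty$, with iterates that converge to a KKT point.

*Proof.* Use Lemma 3 with $\Lambda_k=\Lambda2^{-k}$, where $\Lambda\ge1$ is chosen below. Then $\|H_{k+1}\|=M_k$ and

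$$\log M_k\ge\sum_{j=1}^{n-1}\log M_{k-j}+\log3+k\log\tfrac54.$$

For $n=2$, summation gives the stated growth. For $n\ge3$, the inequality $\log M_k\ge c\varphi_n^k$ holds for $0\le k\le n-2$ if $c$ is small, and it extends to all $k$ by induction. It remains to construct the problem.

Let $\varepsilon>0$ be small. The constants in $O(\cdot)$ below are independent of $k$ and $\varepsilon$. Choose

- in case (a): $\delta_k=1$, $\sigma_0=\varepsilon$ and $\sigma_{k+1}=2^{-k}\sigma_k^2$;
- in case (b): $\delta_k=2^{-k}$ and $\sigma_k=\varepsilon/(k+1)^2$.

In both cases put

$$x_k=-\sum_{j\ge k}\sigma_ju_j,\qquad v_k=\sum_{j\ge k}\frac{\Lambda_j\sigma_jw_j+a_{j+1}\sigma_{j+1}u_{j+1}-a_j\sigma_ju_j}{\delta_{j+1}},\qquad g_k=-\delta_kv_k-a_k\sigma_ku_k.$$

Then (10) holds. The $j$-th numerator has norm at most $(\Lambda+2)2^{-j}\sigma_j$. Hence $v_k=O(\varepsilon)$ and $g_k=O(\varepsilon\delta_k)$.

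By Lemma 3(c), $\|x_k\|\ge\sigma_k/2$, and $\|x_j-x_k\|\ge\sigma_k/2$ for $j>k$. So the closed balls with centers $x_k$ and radii $\sigma_k/5$ are disjoint and do not contain $0$. Fix a smooth function $\chi$ that equals 1 for $\|x\|\le1/10$ and vanishes for $\|x\|\ge1/5$. Put $\chi_k(x)=\chi((x-x_k)/\sigma_k)$.

**Case (a).** Define

$$f_i(x)=\nu_i^Tx+\sum_k\chi_k(x)\big(\ell_{ik}(x)-\nu_i^Tx\big).\tag{11}$$

Here $\|x_k\|\le2\sigma_k$ and $g_k=O(2^{-k}\sigma_k)$. The bracket equals $-\nu_i^Tx_{k+1}+g_k^T(x-x_{k+1})$. So the derivatives of order $r=0,1,2$ of the $k$-th term are $O(2^{-k}\sigma_k^{2-r})$, and the series converges in $C^2$.

Its sum is $O(\varepsilon\|x\|)$. Hence $F(0)=0$ and $F(x)\ge\|x\|/(2n)$ on $R^n$ for small $\varepsilon$. Also $\|x_{k+1}\|\le8\|x_k\|^2$.

**Case (b).** Define $f_i=\sum_k\chi_k\ell_{ik}$. The derivatives of order $r$ of the $k$-th term are at most $C_r2^{-k}\sigma_k^{1-r}$, which is summable for every $r$. Hence $f_i\in C^\infty$. All $f_i$ and $\nabla f_i$ vanish at $0$, so the limit $(0,0)$ is a KKT point of (2).

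In both cases Lemma 4 shows that Algorithm A, started at $(x_0,0)$, produces the points $(x_k,0)$ and the matrices of Lemma 3. We now check (7), taking $\lambda_{0,i}=1/(n+1)$. We have

$$h_i(z_k)=\delta_k\sigma_k\big(-\nu_i^Tu_k+O(\varepsilon)\big),\qquad\lambda_k^Th(z_k)=O(\varepsilon\delta_k\sigma_k).$$

Consequently

$$\theta_k=\delta_k^2\sigma_k^2\big(\psi(u_k)+O(\varepsilon)\big),\qquad\psi(u)=\sum_i\big((-\nu_i^Tu)^+\big)^2.$$

On the unit sphere, $\psi$ is Lipschitz and at least $n^{-2}$. Since $q_k(s_k)>0$, the first, second and fourth conditions in (7) hold for small $\varepsilon$.

The third condition follows from $\theta_{k+1}\le\beta\theta_k$. In case (a), take $\Lambda=1$ and note that $\theta_{k+1}/\theta_k=O(\varepsilon^2)$. In case (b), use Lemma 3(c) to fix $\Lambda$ so large that $\psi(u_{k+1})\le(2\beta+\frac12)\psi(u_k)$ for all $k$. Then

$$\theta_{k+1}/\theta_k\le\tfrac14\big(2\beta+\tfrac12\big)+O(\varepsilon)<\beta$$

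for small $\varepsilon$. So the filter method accepts every step. ∎

## 5. Local Convergence

In this section A1–A3 are not assumed. We first allow solutions that are not isolated.

**Definition 3:** The point $\bar x$ is a *weak sharp minimum* if there are $\mu>0$ and a closed ball $U$, with center $\bar x$ and radius $R>0$, such that

$$F(x)\ge F^*+\mu\operatorname{dist}(x,X)\qquad(x\in U),$$

where $F^*=F(\bar x)$ and $X=\{x\in U:F(x)=F^*\}$.

**Theorem 3:** Let $\bar x$ be a weak sharp minimum, and let the $\nabla f_i$ be Lipschitz on $U$. For every positive definite $H_0$ there are a neighborhood of $(\bar x,F^*)$ and a constant $C_*$ with the following property. From every $z_0$ in the neighborhood, Algorithm A converges to a point $z_\infty\in X\times\{F^*\}$, and

$$\|z_k-z_\infty\|\le2(C_*d_0)^{2^k},$$

where $d_0=\operatorname{dist}(z_0,X\times\{F^*\})$ and $C_*d_0\le\frac12$.

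*Proof.* Let $L$ be a Lipschitz constant of the gradients. Consider one step $s$ from $z=(x,t)$ to $z_+$, with matrix $H$. Put

$$d=\operatorname{dist}(z,X\times\{F^*\}),\qquad K=\max\{\|H\|,\|H^{-1}\|\}\ge1.$$

Assume that $\|x-\bar x\|<R/2$ and $Ld\le2$, and let $\hat x\in X$ be nearest to $x$.

The step $\hat s=(\hat x-x,\ F^*+Ld^2/2-t)$ is feasible for the subproblem, and $\|\hat s\|\le2d$. Hence

$$t_++\tfrac12s^THs\le F^*+(L/2+2K)d^2.\tag{12}$$

The point $\hat x$ lies in the interior of $U$ and minimizes $F$ there. So there are convex weights $\hat\lambda_i$, supported on the functions active at $\hat x$, with $\sum_i\hat\lambda_i\nabla f_i(\hat x)=0$. Averaging the linearized constraints with these weights gives

$$t_+\ge F^*-Ld^2/2-Ld\|s\|.\tag{13}$$

From (12) and (13),

$$\|s\|^2/(2K)\le(L+2K)d^2+Ld\|s\|.$$

Therefore $\|s\|\le CKd$ and $|t_+-F^*|\le CKd^2$. If $x_+\in U$, then also

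$$\mu\operatorname{dist}(x_+,X)\le F(x_+)-F^*\le t_+-F^*+L\|s\|^2/2\le CK^2d^2.$$

Thus, with $\Gamma=C_1K^2$ and $C_1\ge1$ depending only on $L$ and $\mu$,

$$\|s\|\le\Gamma d,\qquad\|Hs\|\le\Gamma d,\qquad\text{and}\qquad d_+\le\Gamma d^2\ \text{ if }x_+\in U.\tag{14}$$

If $\Gamma d\le1$ and $x_+\in U$, then (5) and (6) give $\|y\|\le2L\|s^x\|$.

By Theorem 1, there are $D>0$ and $\varphi\in(1,2)$ such that $\Gamma_k\le\exp(D\varphi^k)$ whenever the first $k$ pairs satisfy this last inequality. Put $C_*=\exp\big(D+D/(2-\varphi)\big)$. Take $z_0$ so close to $(\bar x,F^*)$ that

$$C_*d_0\le\min\{\tfrac12,2/L\},\qquad\|x_0-\bar x\|+2C_*d_0<R/2.$$

We claim that $\Gamma_kd_k\le(C_*d_0)^{2^k}$ for all $k$. Suppose that this holds at all indices below $k$. By (14), the steps so far have total length at most $2C_*d_0$, so the iterates stay within $R/2$ of $\bar x$. The first $k$ pairs satisfy $\|y_j\|\le2L\|s_j^x\|$, and $d_{j+1}\le\Gamma_jd_j^2$ for $j<k$. Hence

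$$d_k\le\Big(d_0\exp\sum_{j<k}D\varphi^j2^{-j-1}\Big)^{2^k}\le\big(d_0e^{D/(2-\varphi)}\big)^{2^k}.$$

This is where $\varphi<2$ is needed. Since $\Gamma_k\le\exp(D2^k)$, the claim holds at $k$.

It follows that $\|s_k\|\le(C_*d_0)^{2^k}$ and $d_k\to0$. Summing the steps from $k$ onward completes the proof. ∎

The gap $2-\varphi_n$ tends to zero with the dimension, so one may expect little room to weaken the Lipschitz condition. Let $\alpha_n\in(0,1)$ be the root of

$$3\alpha-1=\sum_{j=0}^{n-2}(1+\alpha)^{-j}.$$

The left side increases with $\alpha$ and the right side does not. The left side is the smaller at $\alpha=0$ and the larger at $\alpha=1$, so the root exists and is unique. We have

$$\alpha_2=\tfrac23,\qquad\alpha_3=\frac{\sqrt{37}-1}{6}=0.847\ldots,\qquad\alpha_n\uparrow1.$$

With $p=1+\alpha$, the number $\alpha-\alpha_n$ has the same sign as

$$p\,(1-T(p))-2(1-\alpha).\tag{15}$$

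**Theorem 4:** Let $0<\alpha\le1$. For a solution $x^*$, write $z^*=(x^*,F(x^*))$ and $d_k=\|z_k-z^*\|$.

(a) Let $\alpha>\alpha_n$, let $x^*$ be strongly unique, and let the $\nabla f_i$ be $\alpha$-Hölder near $x^*$. For every positive definite $H_0$ and all $z_0$ near enough to $z^*$, Algorithm A converges to $z^*$ with $d_{k+1}\le Cd_k^{1+\alpha}$.

(b) Let $\alpha<\alpha_n$. There are a problem with $\alpha$-Hölder gradients, a strongly unique global solution $x^*$ and an index $N$ with the following property. For $H_0=I$ and some sequence of starting points tending to $z^*$, Algorithm A has $d_N>0$ and $\liminf d_{N+1}/d_N\ge1$.

*Proof.* Put $p=1+\alpha$.

**Part (a).** Let $L$ be a Hölder constant and $F^*=F(x^*)$. Consider one step $s$ from $z=(x,t)$, and put $d=\|z-z^*\|$ and $\rho=\|x-x^*\|$.

Strong uniqueness gives $\max_i\nabla f_i(x^*)^Tu\ge\mu\|u\|$, the maximum being over the functions active at $x^*$. For small $d$, the linearized constraints therefore imply

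$$t_+\ge F^*+\tfrac\mu2\|x_+-x^*\|-L\rho^p.\tag{16}$$

The point $\hat z=(x^*,\hat t)$ with $\hat t=F^*+L\rho^p$ satisfies the linearized constraints, and $\|\hat z-z\|\le2d$. Optimality of $s$ and positive definiteness of $H$ give

$$t_+-\hat t\le(\hat z-z_+)^THs\le(\hat z-z_+)^TH(\hat z-z)\le2\|H\|\,d\,\|z_+-\hat z\|.$$

Combining this with (16), we get

$$\|z_+-\hat z\|\le(1+2/\mu)\big(2\|H\|\,d\,\|z_+-\hat z\|+2L\rho^p\big).$$

Hence there is $\eta_0>0$ such that

$$\max\{1,\|H\|\}\,d\le\eta_0\quad\Longrightarrow\quad d_+\le C\rho^p.\tag{17}$$

After decreasing $\eta_0$, the same hypothesis gives $\|Hs\|\le1$ and $\|s^x\|\ge\rho/2$. If $\rho=0$, then $z_+=z^*$ and the algorithm stops there. Otherwise (5) and (6) give

$$\|y\|\le2L\|s^x\|^\alpha\le4L\rho^{\alpha-1}\|s^x\|.\tag{18}$$

Since (15) is positive, we can choose $p'\in(1,p)$ and $\eta>0$ such that $T(p')<1$ and

$$c:=\frac{2(1-\alpha)+\eta}{1-T(p')}<p-\eta.$$

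Let $d_0$ be small, and put $V_j=\log(1/\rho_j)$. Suppose that the hypothesis of (17) holds at all $j\le k$, with $\rho_j>0$. Then $V_{j+1}\ge p'V_j$ for $j<k$, so $V_j\ge(p')^jV_0$. For large $V_0$, uniformly in $k$, it follows that $C_0(j+1)\le\eta V_j/2$.

By (18), Lemma 2 applies with $\Lambda_j=4L\rho_j^{\alpha-1}$. For large $V_0$, the inhomogeneous term in (8) at index $j$ is at most $(2(1-\alpha)+\eta)V_j$. Induction gives $Q_j\le cV_j$ for $j\le k$. Consequently

$$\max\{1,\|H_{k+1}\|\}\,d_{k+1}\le C\exp\big((c+\eta-p)V_k\big)\le\eta_0.$$

So (17) applies at every iteration, which proves (a).

**Part (b).** Define $c_k=0$ for $k<0$ and

$$c_k=\sum_{j=1}^{n-1}p^{-j}c_{k-j}+2(1-\alpha)\qquad(k\ge0).$$

This sequence is nondecreasing. If it is bounded, its limit is $2(1-\alpha)/(1-T(p))$, which exceeds $p$ because (15) is negative. In either case there is $N\ge1$ with $c_{N-1}>p$.

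Use Lemma 3 with $\sigma_k=\varepsilon^{p^k}$ and $\Lambda_k=\sigma_k^{\alpha-1}$. By Lemma 3(b), $\log M_k\ge c_kp^k\log(1/\varepsilon)$. Therefore

$$M_{N-1}\sigma_N\to\infty\qquad(\varepsilon\to0).\tag{19}$$

Let $w$ be a unit eigenvector of $B_N$ for the eigenvalue $M_{N-1}$. For $0\le k\le N$ put

$$x_k=\sigma_Nw-\sum_{j=k}^{N-1}\sigma_ju_j,\qquad g_k=-\sum_{j=k}^{N-1}\sigma_j^\alpha w_j,\qquad\delta_k=1.$$

As $\varepsilon\to0$, we have $\|x_k\|=(1+o(1))\sigma_k$ and $g_k=O(\sigma_k^\alpha)$. Also (10) holds for $k<N$, and $v_k\to0$.

Define $f_i$ by (11), with the sum taken over $k<N$. The terms have disjoint supports, and their derivatives of order $r=0,1,2$ are $O(\sigma_k^{p-r})$. So the gradient of each term is $\alpha$-Hölder, with a constant independent of $k$ and $\varepsilon$.

Now make this construction for a sequence $\varepsilon_1,\varepsilon_2,\dots$ with $\varepsilon_1$ small and $\varepsilon_{l+1}\le\varepsilon_l^{p^N}/10$, and add all the terms to $\nu_i^Tx$. The supports remain disjoint, and none of them contains the point $x_N$ of any of the constructions. The resulting $f_i$ have $\alpha$-Hölder gradients, $F(0)=0$, and $F(x)\ge\|x\|/(2n)$.

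For each $\varepsilon=\varepsilon_l$, Lemma 4 shows that Algorithm A goes from $(x_0,0)$ to $(\sigma_Nw,0)$ in $N$ steps, and that $H_N=\operatorname{diag}(B_N,1)$. Near $x_N$ we have $f_i(x)=\nu_i^Tx$. So every feasible step at iteration $N$ has $s^t\ge0$, and the step $(0,\sigma_N)$ is feasible. Comparing values of $q_N$ gives

$$M_{N-1}(w^Ts_N^x)^2\le s_N^TH_Ns_N\le3\sigma_N.$$

By (19), $w^Ts_N^x=o(\sigma_N)$. Hence

$$d_{N+1}\ge w^Tx_{N+1}=(1-o(1))\sigma_N=(1-o(1))d_N.\qquad∎$$

**Remark.** With bounded matrices, (17) gives local order $1+\alpha$ for every $\alpha>0$. The threshold $\alpha_n$ is therefore caused by the update, and $\alpha=1$ is the only exponent for which this order is guaranteed in all dimensions. Part (b) shows that uniform contraction is lost; it does not assert divergence. We have not decided the case $\alpha=\alpha_n$. Theorems 3 and 4 concern full steps, and we do not claim that the filter accepts them in every such problem.

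## 6. References

[1] Q. Zhao and N. Guo, "A Nonmonotone Filter Method for Minimax Problems," *Applied Mathematics*, Vol. 2, 2011.

[2] M. J. D. Powell, "A Fast Algorithm for Nonlinearly Constrained Optimization Calculations," *Lecture Notes in Mathematics*, Vol. 630, Springer, 1978, pp. 144-157.

[3] M. J. D. Powell, "The Convergence of Variable Metric Methods for Nonlinearly Constrained Optimization Calculations," *Nonlinear Programming 3*, Academic Press, 1978, pp. 27-63.

[4] M. J. D. Powell, "The Performance of Two Subroutines for Constrained Optimization on Some Difficult Test Problems," *Numerical Optimization 1984*, SIAM, 1985, pp. 160-177.

[5] P. T. Boggs and J. W. Tolle, "Sequential Quadratic Programming," *Acta Numerica*, Vol. 4, 1995, pp. 1-51.

[6] M. J. D. Powell, "Some Global Convergence Properties of a Variable Metric Algorithm for Minimization without Exact Line Searches," *SIAM-AMS Proceedings*, Vol. 9, 1976, pp. 53-72.

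[7] R. H. Byrd and J. Nocedal, "A Tool for the Analysis of Quasi-Newton Methods with Application to Unconstrained Minimization," *SIAM Journal on Numerical Analysis*, Vol. 26, 1989, pp. 727-739.

[8] M. J. D. Powell, "On the Global Convergence of Trust Region Algorithms for Unconstrained Minimization," *Mathematical Programming*, Vol. 29, 1984, pp. 297-303.

[9] L. Cromme, "Strong Uniqueness: A Far-Reaching Criterion for the Convergence Analysis of Iterative Procedures," *Numerische Mathematik*, Vol. 29, 1978, pp. 179-193.

[10] J. V. Burke and M. C. Ferris, "A Gauss-Newton Method for Convex Composite Optimization," *Mathematical Programming*, Vol. 71, 1995, pp. 179-194.

[11] D. Drusvyatskiy and A. S. Lewis, "Error Bounds, Quadratic Growth, and Linear Convergence of Proximal Methods," *Mathematics of Operations Research*, Vol. 43, 2018, pp. 919-948.

[12] Y. H. Dai, "Convergence Properties of the BFGS Algorithm," *SIAM Journal on Optimization*, Vol. 13, 2002, pp. 693-701.

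[13] W. F. Mascarenhas, "The BFGS Method with Exact Line Searches Fails for Non-Convex Objective Functions," *Mathematical Programming*, Vol. 99, 2004, pp. 49-61.
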